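# THE PRICE OF HONESTY: PROPER SCORING UNDER FRESH CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interval forecasts can be ranked by their expected score after calibration on a fresh pool of $m$ observations. We ask whether the true quantiles win this ranking, and what it costs to guarantee that they do. Under split conformal calibration they can lose at every pool size with a finite correction. No other calibration rule removes this defect cheaply. In Gaussian linear regression, conformal calibration adds $O(1/m)$ to the risk of the true forecast. Every rule that has distribution-free coverage and keeps the score proper adds at least a constant times $m^{-1/2}(\log m)^{-3/2}$. The bound persists, in the worst case over regression functions, for rules that see the inputs and the whole forecast function. Its order is exact, including the logarithm. We construct a valid, strictly proper rule that multiplies the risk of every true forecast by the same factor $1+\Theta(m^{-1/2}(\log m)^{-3/2})$, and that has the same limiting risk as nonnegative conformal calibration for every forecast. Rewarding honesty therefore nearly squares the number of calibration labels needed for a given excess risk.

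## 1 INTRODUCTION

A grid operator asks for 80 percent intervals for tomorrow's wind output. It calibrates the intervals on recent observations and pays according to the score of the calibrated interval. Should a forecaster who knows the distribution report its quantiles? Without calibration the answer is yes, because the interval score is proper. With calibration, a report also determines its own correction.

For example, take four calibration observations and let one day in five be volatile. On volatile days the forecaster can report the true 80 percent interval or the wider 90 percent interval. The true interval has the better raw score, .360 against .370. After a fresh calibration it has the worse score, .387 against .377 (Table 1).

Anonymous (2027) proposes the expected score after a fresh calibration as the target for comparing forecasts, and shows how to compute its complete-subset estimate exactly. That target measures what is deployed. The example shows that it can also reward misreporting, by a person or by a learning algorithm trained on it. We hold the target fixed and let the calibration rule vary. Can a rule guarantee coverage and leave the truth optimal, and at what cost?

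**Contributions.** Write $\rho_m=m^{-1/2}(\log m)^{-3/2}$. First, conformal calibration is improper at every finite rank (Section 2). Second, every valid and proper rule adds $\Omega(\rho_m)$ to the risk of the true forecast at each fixed law in a class that includes Gaussian linear regression. Conformal calibration adds $O(1/m)$ at those laws (Section 3). Third, access to the inputs and to the whole forecast function does not improve the worst case over regression functions (Section 3). Fourth, one rule attains the order $\rho_m$ at every law with atomless conditional distributions and a finite mean (Section 4).

In terms of labels, excess risk $\varepsilon$ in the Gaussian model takes $O(1/\varepsilon)$ observations if coverage is the only requirement. It takes order $\varepsilon^{-2}/\log^3(1/\varepsilon)$ if the truth must also win.

## 2 THE INCENTIVES OF A FRESH CALIBRATION

Fix $0<\alpha<1$. A forecast $a=[L,U]$ assigns an ordered interval to each input $X$. All pairs of a forecast and a law $P$ of $(X,Y)$ are assumed to satisfy $\mathbb E(|L|+|U|+|Y|)<\infty$. The interval score (Gneiting & Raftery, 2007) and the raw risk are

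$$S([l,u],y)=u-l+\frac2\alpha\operatorname{dist}(y,[l,u]),\qquad R_0(a)=\mathbb E\,S(a(X),Y).$$

Call $P$ *continuous* if the conditional law of $Y$ given $X$ is almost surely atomless. For such a law, a forecast is *true* if $\Pr(Y<L\mid X)=\Pr(Y>U\mid X)=\alpha/2$ almost surely. If $[L,U]$ is true for a continuous distribution function $F$, differentiation in each endpoint gives

$$\mathbb E_FS([l,u],Y)-\mathbb E_FS([L,U],Y)=\frac2\alpha\int_L^l\Big(F-\frac\alpha2\Big)+\frac2\alpha\int_U^u\Big(F-1+\frac\alpha2\Big).\tag{1}$$

Both oriented integrals are nonnegative. The true forecasts are therefore exactly the minimizers of $R_0$, and we write $R_\star$ for the minimum. Any random interval that is conditionally independent of $Y$ given $X$ has risk at least $R_\star$.

A *calibration rule* receives $m$ IID records $(L(X_i),U(X_i),Y_i)$ and the forecast interval at an independent query. It may randomize, and it issues a closed bounded interval $I$. Following Anonymous (2027), the fresh risk is

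$$R_m(a;P)=\mathbb E\,S(I,Y),$$

averaged over the pool, the query and the randomization. We require it to be finite, and omit $P$ when it is clear. A rule is

- **valid** if $\Pr(Y\notin I)\le\alpha$ for every forecast and law;
- **proper** if, under every continuous law, every true forecast minimizes $R_m$.

Conformal calibration with unit scale (Romano et al., 2019) is valid. It sets $s=\lfloor\alpha(m+1)\rfloor$, assumed positive, takes the $s$th largest value $q$ of $\max\{L(X_i)-Y_i,\,Y_i-U(X_i)\}$, and issues $[L-q,U+q]$. The signed version replaces crossed endpoints by their midpoint. The nonnegative version replaces $q$ by $q_+$.

With $r=\operatorname{dist}(Y,[L,U])$, widening both ends by $q\ge0$ changes the score by

$$2q-\frac2\alpha\min(r,q)=2\int_0^\infty\mathbf 1\{q>t\}\Big(1-\frac{\mathbf 1\{r>t\}}\alpha\Big)dt.\tag{2}$$

| | True 80 percent interval | 90 percent interval |
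|---|---|---|
| Raw risk | **.3600** | .3700 |
| Fresh risk | .3867 | **.3773** |

Table 1: Calibration makes a false report preferable. Here $m=4$, $\alpha=.2$ and the correction is nonnegative. Entries are rounded values of the formulas in Appendix A.

### 2.1 Why the truth may not win

A miss on a volatile day is charged once as a query. It is charged again when it enters the pool and widens the intervals of calm days. The forecaster responds by missing less often on volatile days.

A *location model* is a law $Y=\mu(X)+\xi$ with both terms integrable, where $\xi$ is independent of $X$ and has a continuous positive density. Its true forecast is denoted by $a_\star$.

**Proposition 1 (Conformal calibration is cheap but improper).** *For every $m$ with $s\ge1$, neither signed nor nonnegative conformal calibration is proper. In a location model, nonnegative conformal calibration has $R_m(a_\star)-R_\star=O(1/m)$, with a constant depending only on $\alpha$ and the noise law.*

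The $1/m$ rate is known in closely related form (Manokhin, 2026, Theorem 3). We include it as the benchmark for what follows.

## 3 WHAT EVERY PROPER RULE MUST PAY

Suppose the signal $M=\mu(X)$ has a density $f$ such that, for some $c_0,C_0>0$,

$$\Pr\big\{f(M)>e\min(f(M-h),f(M+h))\big\}\le C_0e^{-c_0/h},\qquad 0<h\le1.\tag{3}$$

This holds whenever $\log f$ is Lipschitz, because the event is then empty for small $h$. It also holds for a Gaussian of variance $\sigma^2$, where the event requires $|M-\mathbb EM|>\sigma^2/h-h/2$. Linear regression with Gaussian design, Gaussian noise and a nonconstant signal is thus included.

**Theorem 1 (Efficiency or honesty).** *Fix a location model $P$ satisfying (3). There are $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and every valid rule, there are a law $Q$ with everywhere positive conditional densities and $R_\star(Q)\le2R_\star(P)$, its unique true forecast $b$, and a false forecast $a$, such that*

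$$\{R_m(a_\star;P)-R_\star(P)\}+\{R_m(b;Q)-R_m(a;Q)\}\ge c\rho_m.$$

*In particular, every valid and proper rule has $R_m(a_\star;P)-R_\star(P)\ge c\rho_m$.*

The law $P$ does not depend on $m$, and the rule may be designed with $P$ in mind. The second brace is the gain from misreporting. A valid rule that matches the conformal rate at $P$ can therefore be gamed by order $\rho_m$ elsewhere, which is far more than its own excess risk at $P$.

**Why a smooth law does not help.** Conformal calibration is cheap at $P$ because many outcomes lie just outside the true interval. Now give the forecaster one extra bit about the noise, chosen to leave both tail probabilities unchanged and to open a gap at each quantile. Every placement of the endpoints inside these gaps is true, so a proper rule must give all placements the same risk. One placement reproduces the original records. Another jitters the endpoints at scale $h\asymp1/\log m$. To a rule that sees the jittered forecast, each unit of additional coverage costs order $h$ in score. Validity forces the rule to buy order $(m\log m)^{-1/2}$ units, because it cannot exclude a slightly larger miss probability. The product is $\rho_m$ (Appendix B).

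**Giving the rule more information.** An *unrestricted rule* on the input space $[0,1]$ also sees all $m+1$ inputs and the entire forecast function. We assume it is measurable in the forecast's values when the forecast is a step function on a fixed partition. Such a rule could discard the forecast and fit one particular model, so the natural statement is uniform over regression functions.

**Theorem 2 (Unrestricted rules).** *Let $P_\mu$ have $X$ uniform on $[0,1]$ and $Y=\mu(X)+\xi$ with independent standard Gaussian noise, and let $a_\mu$ be its true forecast. There are $c>0$ and $m_0$, depending only on $\alpha$, such that every valid and proper unrestricted rule with $m\ge m_0$ satisfies*

$$\sup_{\mu\ \text{a step function}}\{R_m(a_\mu;P_\mu)-R_\star\}\ge c\rho_m.$$

For conformal calibration the same supremum is $O(1/m)$, by Proposition 1.

## 4 A PROPER RULE AT THE OPTIMAL PRICE

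Let $p=\Pr\{Y\notin a(X)\}$ and $d=\lfloor m/3\rfloor$. Both rules below leave a true forecast unchanged most of the time.

**An alarm that the truth minimizes.** Divide $d$ records into $k$ groups of size $\ell=\lfloor d/k\rfloor$. In each group compare the number of misses with a median of $\mathrm{Bin}(\ell,\alpha)$. Call a larger count heads and a smaller count tails, and randomize at equality so that the coin is exactly fair when $p=\alpha$. The alarm rings if all $k$ coins agree. If heads has probability $\pi$, the alarm has probability

$$\beta=\pi^k+(1-\pi)^k\ \ge\ \beta_0:=2^{1-k},\qquad\text{with equality when }p=\alpha.\tag{4}$$

**Proposition 2 (A simple proper rule).** *Issue the forecast if the alarm is silent. Otherwise issue $[Y_{(j)},Y_{(d+1-j)}]$, computed from $d$ other records with $j=\lfloor\alpha(d+1)/4\rfloor$. For a suitable $k\asymp\log m$ and all sufficiently large $m$, this rule is valid and proper. A true forecast has excess risk at most $C_\alpha\mathbb E|Y|/\sqrt{m\log m}$.*

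This rule loses a factor $\log m$, and it discards a miscalibrated forecast that could have been repaired. Two further devices remove both defects.

**A random rank.** Put $\tau=d^{-1/4}$. Draw $\Upsilon$ uniformly on $(0,1)$ and set

$$\Delta=\min(\tau/\Upsilon,\ \alpha/2),\qquad s=\lceil d(\alpha-\Delta)\rceil.$$

In a block of $d$ records, let $r_i$ be the distance from outcome $i$ to its forecast interval. Delete a uniformly chosen record and let $q$ be the $s$th largest remaining distance. We call $q$ the *random-rank correction*. Because $\Pr(\Delta\ge x)\le\tau/x$, it increases the risk by a fraction $O(\tau)$ under every law. Because $\mathbb E\Delta\asymp\tau\log d$, its coverage margin is larger by a logarithm.

**An exact charge.** For every $y$,

$$\tfrac12S([l,l],y)+\tfrac12S([u,u],y)=S([l,u],y)+\frac{1-\alpha}\alpha(u-l).\tag{5}$$

Put $\omega=2(1-\alpha)/\alpha$. Let $q\ge0$ be a randomized correction, independent of the query, whose mean given the pool and the alarms is $\bar q$. Let $\chi\in[0,\omega\bar q]$ be determined by the pool and the alarms. To *widen by $q$ and charge $\chi$*, form $[L-q,U+q]$. Then, with probability

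$$\frac{\chi}{\omega\bar q}\cdot\frac{2q}{U-L+2q},$$

replace it by one of its two endpoints, chosen by a fair coin. Here $0/0=0$. By (5), this step adds exactly $\chi$ to the conditional expected score, whatever the outcome. It adds at most $\chi/(\omega\bar q)$ to the conditional miss probability.

**Estimating the rule's own effect.** Let $\sigma_i$ be the raw scores in the block and $\bar\sigma$ their mean. Let $\widehat D$ be the score change (2) at the deleted record, averaged over the deletion and over $\Upsilon$. This is the leave-one-out block score of Anonymous (2027), taken at a random rank and with the raw score subtracted. Write $\widehat D_+$ and $\widehat D_-$ for its positive and negative parts. With $K=4/\omega$, also define

$$\widehat W=\frac1{d(d-1)}\sum_{i\ne j}\Big\{2K\sigma_i-\frac2\alpha\min(r_j,K\sigma_i)\Big\}.$$

It is unbiased for the score change from widening by $K\sigma_i$, with $i$ uniform.

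Let $k$ be the largest integer with $\beta_0=2^{1-k}\ge C_2\tau(\log d)^{-3/2}$, where $C_2$ depends only on $\alpha$ and is fixed in Appendix C.3. Set

$$\eta=5\tau/\alpha,\qquad\epsilon=\beta_0\eta,\qquad\lambda_m=(2K+2)\epsilon\asymp\rho_m.$$

---

**Algorithm 1** Proper calibration

1. Form three disjoint blocks of $d$ records. Run the alarm independently on the first two, obtaining indicators $A$ and $A'$.
2. On the third block compute $\bar\sigma$, $\widehat D$, $\widehat W$ and $\widehat C=\beta_0(1-A')\widehat D_++\beta_0^2\widehat D$.
3. **With probability $1-\epsilon$:** if $A=0$, issue the forecast. If $A=1$, widen by the third block's random-rank correction and charge $(1-A')\widehat D_-$.
4. **Otherwise:** widen by $K\sigma_i$ for a uniform index $i$ in the third block, and charge $(2K+2)\bar\sigma-\widehat W-(1-\epsilon)\widehat C/\epsilon$.

---

**Theorem 3 (Proper calibration at the optimal order).** *For $m\ge m_0(\alpha)$, Algorithm 1 is well defined and valid. Moreover:*

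*(i) Every forecast with $p=\alpha$, and in particular every true forecast, has $R_m(a)=(1+\lambda_m)R_0(a)$.*

*(ii) Under every continuous law, every forecast satisfies*

$$R_m(a)-(1+\lambda_m)R_\star\ge\lambda_m\{R_0(a)-R_\star\}.$$

*The minimizers of the fresh risk are thus exactly the true forecasts.*

*(iii) For every fixed forecast and law, $R_m(a)\to\min_{q\ge0}R_0([L-q,U+q])$. This is also the limiting risk of nonnegative conformal calibration.*

**Why the incentives cancel.** Even a true forecast triggers a repair with probability $\beta_0$, and the forecaster could try to influence that repair. Step 4 subtracts an unbiased estimate of its effect, together with the effect of Step 4 itself. Every remaining incentive is multiplied by $\beta-\beta_0$, which vanishes at the truth and is nonnegative elsewhere. Triggering additional repairs cannot pay, since no repaired interval has risk below $R_\star$.

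Theorems 1 and 3 together determine the price.

**Corollary 1 (The price of honesty).** *At every location model satisfying (3),*

$$\inf_{\text{valid proper rules}}\{R_m(a_\star)-R_\star\}\asymp\frac1{\sqrt m\,(\log m)^{3/2}},\qquad\inf_{\text{valid rules}}\{R_m(a_\star)-R_\star\}=O(1/m).$$

## 5 RELATED WORK

**Scores after calibration.** The fresh risk and its leave-one-out block estimate come from Anonymous (2027), who fixes the conformal rule and compares given candidates. Manokhin (2026) gives a tail-integral formula for the expected interval score after conformal calibration, with $1/m$ excess-risk bounds and conditions for improving a given forecast. We use the same kind of formula, but optimize over both the report and the rule. Lower bounds are known for calibrating a fixed conformity score (Isaev et al., 2026) and for online coverage constraints (Gui et al., 2026; Liu, 2026). They involve no incentive constraint. We know of no earlier upper or lower bound for calibration rules that are both valid and proper.

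**Truthful evaluation.** Propriety of the raw interval score is classical (Gneiting & Raftery, 2007; Brehmer & Gneiting, 2021). The fresh risk is a multi-observation loss in the sense of Casalaina-Martin et al. (2017). Haghtalab et al. (2024) showed that common measures of calibration error reward false reports. Hartline et al. (2025) constructed a perfectly truthful batch measure, and Gokul et al. (2026) study the sequential case. Those works design the number used to judge a forecast. Here the score is fixed, and the designed object is an interval that must cover the outcome. Conflicts between a proper score and a downstream decision are studied by Boutilier (2012) and by Lovén & Tarkoma (2026). Strategic conformal prediction (Csillag et al., 2024) concerns agents who alter the data in response to a deployed model.

**Tools.** The alarm is an unbiased test (Lehmann & Romano, 2005). The change of measure in Appendix B is a Hölder variant of the constrained risk argument of Brown & Low (1996). The law of $\Delta$ is the truncated equal-revenue distribution of auction theory. Restoring truthfulness by compensation appears in Boutilier (2012), paying through degraded service in Hartline & Roughgarden (2008), and payments that are correct in expectation in Babaioff et al. (2015). Min et al. (2026) show that occasional degenerate outputs can reduce mean length at fixed coverage. We use such outputs to raise a score by a known amount.

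## 6 CONCLUSION

Ranking forecasts after conformal calibration gives up the guarantee that the truth ranks first. A different rule restores that guarantee while keeping finite-sample coverage and the same limiting risk. What cannot be kept is the conformal rate: in Gaussian regression the best excess risk changes from $O(1/m)$ to order $m^{-1/2}(\log m)^{-3/2}$. Coverage, propriety and the $1/m$ rate are attainable in pairs, by Algorithm 1, by conformal calibration and by issuing the raw forecast, but not all together.

## 7 LIMITATIONS

The results concern IID data, marginal coverage, a fixed $\alpha$ and a risk-neutral forecaster who reports two endpoints. Richer reports, such as a scale function or a predictive distribution, pose a different problem. Validity holds for all laws, but propriety is proved only for atomless conditional laws. Theorem 1 needs a varying signal, and we do not determine the price at laws that violate (3).

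Algorithm 1 establishes the optimal order and is not proposed for deployment. It occasionally issues a single point, and its unoptimized proof needs $\log d\ge75/\alpha$. The rule of Proposition 2 needs no charges and loses one logarithm. Both rules randomize, and the optimal price for deterministic rules remains open. We report no experiments.

## GUIDE TO THE SUPPLEMENTARY MATERIAL

Appendix A treats conformal calibration. Appendix B proves the two lower bounds. Appendix C analyzes the alarm, the random rank and the two proper rules.

## A CONFORMAL CALIBRATION

**Proof of Proposition 1.** Put $H(x)=\Pr\{\mathrm{Bin}(m,x)\ge s\}$ and $x(t)=\Pr(r>t)$. The correction is independent of the query, so (2) gives, for nonnegative calibration,

$$R_m(a)-R_0(a)=2\int_0^\infty H(x(t))\{1-x(t)/\alpha\}\,dt.\tag{6}$$

Let a volatile state have probability $\pi\in(0,1)$ and outcome uniform on $[-1,1]$. In the calm state let $Y=0$. Report $[0,0]$ in the calm state and $[-1+w,1-w]$ in the volatile state. Then $x(t)=\pi(w-t)_+$, and

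$$R_0=2\pi(1-w)+\frac{\pi w^2}\alpha,\qquad R_m=R_0+2\int_0^wH(\pi t)\Big(1-\frac{\pi t}\alpha\Big)dt.$$

Table 1 takes $\pi=\alpha=1/5$, $H(x)=1-(1-x)^4$ and $w\in\{.2,.1\}$.

A negative signed correction affects only volatile queries. For $w<u<1$, the correction is at most $w-u$ with probability $1-H(1-\pi+\pi u)$. Signed calibration therefore adds the term

$$2\pi\int_w^1\{1-H(1-\pi+\pi u)\}(u/\alpha-1)\,du,$$

whose derivative vanishes at $w=\alpha$. Under either version,

$$\frac{dR_m}{dw}\Big|_{w=\alpha}=2(1-\pi)H(\pi\alpha)>0.$$

Some $w<\alpha$ is thus strictly better than $w=\alpha$.

To make the law continuous, let the calm outcome be uniform on $[-\delta,\delta]$ and report its true interval in both forecasts. Under the natural coupling, all residuals, order statistics, issued endpoints and scores change by $O(\delta)$. The strict inequality persists for small $\delta$, and the forecast with $w=\alpha$ is now true.

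For the rate, apply (6) to $a_\star$. On $[0,1]$ we have $\alpha-x(t)\asymp t$, since the noise density is continuous and positive. As $s\ge\alpha m-1$, Hoeffding's inequality gives $H(x)\le\exp\{-2m(\alpha-x-1/m)_+^2\}$. This range therefore contributes $O(1/m)$. For $t>1$ we have $x(t)\le x(1)<\alpha$, and Chebyshev's inequality gives $H(x(t))\le Cx(t)/m$ for large $m$. Finally, $\int_0^\infty x(t)\,dt=\mathbb Er<\infty$. □

## B THE LOWER BOUNDS

### B.1 A second true forecast

Let $F_\xi$ be the noise distribution function. The uniform variable $F_\xi(\xi)$ falls in one of three bands,

$$(0,\alpha/2),\qquad(\alpha/2,1-\alpha/2),\qquad(1-\alpha/2,1).$$

Set $B=0$ if it falls in the lower half of its band, and $B=1$ otherwise. Then $B$ is a fair bit, independent of the band.

Given $B=0$, the variable avoids the gaps $(\alpha/4,\alpha/2)$ and $(1/2,1-\alpha/2)$. Given $B=1$, it avoids $(\alpha/2,1/2)$ and $(1-\alpha/2,1-\alpha/4)$. Let $l_B<u_B$ be the midpoints of the images of the two gaps under $F_\xi^{-1}$. Choose $g>0$ so that all four images are longer than $2g$.

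Put $h=\min(c_0,g)/\log m$, with $m$ large enough that $h\le\min(1,g)$. Let $N$ be independent of $(M,\xi)$, with density $\psi(n)\propto e^{-|n|/h}\mathbf 1\{|n|<g\}$. Let $\widetilde P$ be the law with input $(M,B,N)$ and outcome $Y=M+\xi$. Define

$$V=M+N,\qquad b=[V+l_B,\ V+u_B].$$

Since $|N|<g$, the outcome is below, inside or above $b$ exactly when the noise is in the first, second or third band. The same holds for $a_\star$, which is a function of $M$. Both forecasts are therefore true under the continuous law $\widetilde P$. The records of $a_\star$ have the same law under $P$ and $\widetilde P$, so

$$R_0(b;\widetilde P)=R_\star(P),\qquad R_m(a_\star;\widetilde P)=R_m(a_\star;P).\tag{7}$$

### B.2 The cost and the necessity of extra coverage

**Lemma 1.** *Under $\widetilde P$, let $I$ be a random interval that is conditionally independent of $Y$ given $(V,B)$. Then*

$$\Pr(Y\in I\setminus b)\le\frac{\alpha e^2}{2h}\{\mathbb ES(I,Y)-R_\star\}+\frac{C_0+e}m.$$

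*Proof.* The pair $(V,M)$ has density $\phi(v,x)=f(x)\psi(v-x)$. Call $(v,x)$ bad if $\phi(v,x)>e^2\min\{\phi(v,x-h),\phi(v,x+h)\}$. For $(V,M)$ to be bad, either the event in (3) occurs or $|N|\ge g-h$. The latter has probability $(e-1)/(e^{g/h}-1)\le e^{1-g/h}$. Hence $\delta(V)=\Pr(\text{bad}\mid V)$ has mean at most $(C_0+e)/m$.

Integrating $\phi(v,x)\le e^2\phi(v,x-h)$ over the good $x\le y$ gives, for every $y$,

$$\Pr(M\le y\mid V)\le e^2\Pr(M\le y-h\mid V)+\delta(V).\tag{8}$$

For real $t$, define

$$w(t)=\Pr(0<Y-V-u_B\le t\mid V,B)=\Pr(\xi\text{ in the third band},\ M\le V+u_B+t-\xi\mid V,B).$$

The pair $(V,M)$ is independent of $(B,\xi)$. Conditioning on $\xi$ and applying (8) gives $w(t)\le e^2w(t-h)+(\alpha/2)\delta(V)$. The function $w$ is nondecreasing and vanishes for $t\le0$. Thus, for $t\ge0$,

$$w(t)\le\frac{e^2}h\int_0^tw(z)\,dz+\frac\alpha2\delta(V).$$

Now condition on $(V,B,I)$. The interval $b$ is true for the conditional law of $Y$. Suppose the upper end of $I$ exceeds that of $b$ by $t\ge0$. The probability that $Y$ lies in $I$ and above $b$ is at most $w(t)$, while the upper-end term of (1) equals $(2/\alpha)\int_0^tw$. If $t<0$, that probability is zero and the term is nonnegative.

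The lower end is treated in the same way, using $\phi(v,x)\le e^2\phi(v,x+h)$. Add the two bounds, take expectations and use (7). □

Put

$$\theta=\frac{\alpha(1-\alpha)}{\sqrt{(m+1)\log m}}.$$

Let $\widetilde P_\theta$ have density $1+\theta/\alpha$ on $\{Y\notin b\}$ and $1-\theta/(1-\alpha)$ on $\{Y\in b\}$ with respect to $\widetilde P$. The input law is unchanged, and $b$ now misses with probability $\alpha+\theta$.

**Lemma 2.** *There is $c'>0$ such that the following holds for all sufficiently large $m$. Let a procedure compute an interval $I$ from $m$ IID triples $(V_i,B_i,Y_i)$, the query's $(V,B)$ and independent randomness. If it misses with probability at most $\alpha+\theta/2$ under $\widetilde P_\theta$, then under $\widetilde P$*

$$\mathbb ES(I,Y)\ge R_\star+c'\rho_m.$$

*Proof.* The event $\mathcal E=\{Y\in I\setminus b\}$ has probability at least $\theta/2$ under $\widetilde P_\theta$.

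The likelihood ratio of one observation is $1+\zeta$, where under $\widetilde P$ the variable $\zeta$ has mean zero and a range of length $\theta/\{\alpha(1-\alpha)\}$. With $\nu=\log m$, Hoeffding's lemma (Hoeffding, 1963) gives

$$\mathbb E(1+\zeta)^\nu\le\mathbb Ee^{\nu\zeta}\le\exp\Big\{\frac{\nu^2\theta^2}{8\alpha^2(1-\alpha)^2}\Big\}=\exp\Big\{\frac\nu{8(m+1)}\Big\}.$$

The likelihood ratio of all $m+1$ observations therefore has $L^\nu$ norm at most $e^{1/8}$. Hölder's inequality yields $\theta/2\le e^{1/8}\Pr(\mathcal E)^{1-1/\nu}$, with the probability taken under $\widetilde P$. Since $(\theta/3)^{1/(\nu-1)}\to e^{-1/2}$, for large $m$ we obtain

$$\Pr(\mathcal E)\ge(\theta/3)^{\nu/(\nu-1)}\ge\theta/6.$$

Also $(C_0+e)/m\le\theta/12$ for large $m$. Lemma 1 then bounds the excess risk below by $h\theta/(6\alpha e^2)\ge c'\rho_m$. □

### B.3 Proof of Theorem 1

A valid rule applied to $b$ is a procedure covered by Lemma 2. Hence $R_m(b;\widetilde P)\ge R_\star+c'\rho_m$, and (7) gives

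$$\{R_m(a_\star;P)-R_\star\}+\{R_m(b;\widetilde P)-R_m(a_\star;\widetilde P)\}\ge c'\rho_m.\tag{9}$$

It remains to make the true forecast unique. Let $P_1$ have the input law of $\widetilde P$, and Gaussian conditional laws whose $\alpha/2$ and $1-\alpha/2$ quantiles are the ends of $b$. For $0<t<1$ put $Q_t=(1-t)\widetilde P+tP_1$. This law has positive conditional densities and $b$ is its only true forecast. The forecast $a_\star$ is false, because its ends lie on the boundaries of the gaps and those of $b$ lie inside them.

Expanding the product measure $Q_t^{m+1}$ shows that both fresh risks are polynomials in $t$. The coefficients are finite, because scores are nonnegative and the risks at $t=1/2$ are finite. Both risks therefore converge to their values at $\widetilde P$ as $t\to0$. Also $R_\star(Q_t)\to R_\star(P)>0$. For small $t$, inequality (9) gives the claim with $Q=Q_t$, $a=a_\star$ and $c=c'/2$. For a proper rule the second brace is at most zero. □

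### B.4 Proof of Theorem 2

Assume the supremum is finite. Use the construction of Appendix B.1 with $M$ and $\xi$ standard Gaussian. The value $R_\star$ depends only on the noise.

Divide $[0,1]$ into $J$ equal coarse cells, and each of these into $J'$ equal fine cells. Draw an independent copy of $(M,N)$ for each coarse cell and an independent fair bit for each fine cell. These draws define step functions $\mu(x)$, $N(x)$ and $B(x)$, and hence a forecast $b(x)$.

Given the draws, let $Q$ have uniform $X$ and $Y=\mu(X)+\xi$, with $\xi$ conditioned to have bit $B(X)$. This law is continuous and $b$ is true for it. Propriety gives $R_m(b;Q)\le R_m(a_\mu;Q)$. We average both sides over the draws.

*The left side.* Let $\mathcal N$ be the event that the $m+1$ inputs occupy distinct coarse cells, so that $\Pr(\mathcal N)\ge1-(m+1)^2/J$. Given $\mathcal N$, the $m+1$ tuples $(\mu(X_i),B(X_i),N(X_i),Y_i)$ are IID from $\widetilde P$. They are independent of the following auxiliary variables: the inputs, the values of $\mu+N$ on unvisited coarse cells, and the bits on unvisited fine cells.

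Everything the rule sees, including the function $b$, is determined by these auxiliary variables, the pool triples $(V_i,B_i,Y_i)$ and the query's $(V,B)$. Given $\mathcal N$, the rule is therefore a procedure of the kind in Lemma 2.

Tilt each $Q$ by the density that defines $\widetilde P_\theta$. The auxiliary variables keep their law and their independence, and the tuples become IID from $\widetilde P_\theta$. Validity under each tilted law bounds the miss probability given $\mathcal N$ by $\alpha/\Pr(\mathcal N)$, which is at most $\alpha+\theta/2$ for large $J$. Lemma 2 and nonnegativity of the score give, for every $J'$,

$$\mathbb E\,R_m(b;Q)\ge\Pr(\mathcal N)(R_\star+c'\rho_m).$$

*The right side.* The density of $Q$ with respect to $P_\mu$ is twice the indicator that the bit of $Y-\mu(X)$ equals $B(X)$. The forecast $a_\mu$ does not depend on the drawn bits, so we may average the product of the $m+1$ densities over those bits. This average is at most $2^{m+1}$, and it equals one when the inputs occupy distinct fine cells. As $J'\to\infty$, dominated convergence gives

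$$\mathbb E\,R_m(a_\mu;Q)\to\mathbb E\,R_m(a_\mu;P_\mu)\le\sup_\mu R_m(a_\mu;P_\mu).$$

Letting $J\to\infty$ completes the proof. □

## C THE PROPER RULES

### C.1 Power of the alarm

**Lemma 3.** *There are $C_1$ and $\ell_0$, depending only on $\alpha$, such that for $\ell\ge\ell_0$ and every $p\in[0,1]$,*

$$(1-\beta)(p-\alpha)_+\le\frac{C_1\beta}{\beta_0\sqrt{dk}}.$$

*Proof.* By continuity it suffices to treat $\alpha<p<1$. Let $T$ be one group's miss count and $t_0$ the median used by its coin. Put $z=\operatorname{logit}p-\operatorname{logit}\alpha\ge4(p-\alpha)$. The coin is fair at $\alpha$, and $T\le t_0$ on tails. A change of measure therefore gives

$$\frac\pi{1-\pi}=\frac{\mathbb E_\alpha[e^{z(T-t_0)}\mid\text{heads}]}{\mathbb E_\alpha[e^{z(T-t_0)}\mid\text{tails}]}\ge1+2z\,\mathbb E_\alpha(T-t_0)_+.$$

A median lies within one standard deviation of the mean. The central limit theorem then gives $\mathbb E_\alpha(T-t_0)_+\ge c\sqrt\ell$ for large $\ell$. With $o=(1-\pi)/\pi<1$, it follows that

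$$(1-o)/o\ge8c(p-\alpha)\sqrt\ell.$$

Since $\beta\ge\pi^k=(1+o)^{-k}$,

$$\frac{1-o}o\cdot\frac{1-\beta}\beta\le(1-o)\sum_{i=0}^{k-1}(1+o)^i\le\sum_{i=1}^k\frac{2^i}i\le\frac{2^k}k\sum_{j\ge0}\frac{j+1}{2^j}=\frac8{k\beta_0}.$$

The second inequality uses $(1-o)(1+o)^i\le\int_o^1(1+x)^i\,dx$. The third uses $k/(k-j)\le j+1$ for $0\le j<k$. Combine the last two displays and use $\ell\ge d/(2k)$. □

**Proof of Proposition 2.** By exchangeability, the fallback interval misses with probability at most $2j/(d+1)\le\alpha/2$. It is independent of the alarm, so the total miss probability is at most $\alpha+(1-\beta)(p-\alpha)_+-\beta\alpha/2$.

Take the largest $k$ with $\beta_0\ge C(d\log d)^{-1/2}$. Then $k\asymp\log d$, and a sufficiently large $C=C(\alpha)$ ensures $\beta_0\sqrt{dk}\ge2C_1/\alpha$. Lemma 3 gives validity.

The fallback risk $R_F$ does not depend on the forecast, and $R_F\ge R_\star$ under a continuous law. For a true forecast $a_\star$, (4) gives

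$$R_m(a)-R_m(a_\star)=(1-\beta)\{R_0(a)-R_\star\}+(\beta-\beta_0)(R_F-R_\star)\ge0.$$

Each fallback endpoint has absolute value at most $j^{-1}\sum_i|Y_i|$. Thus $R_F$ is at most a constant depending on $\alpha$ times $\mathbb E|Y|$. The excess risk of $a_\star$ is $\beta_0(R_F-R_\star)$, which proves the bound. □

### C.2 The random-rank correction

Put $\gamma=\tau\log(d)/5$. Let $\widehat p$ be the fraction of misses in the block and $\bar q$ the mean of the correction given the block.

**Lemma 4.** *For all sufficiently large $d$, widening by the random-rank correction gives miss probability at most $\alpha-\gamma$ and risk $R_0(a)+\mathbb E\widehat D$. On every block,*

$$-\bar\sigma\le\widehat D\le\eta\bar\sigma,\qquad\widehat D_-\le\omega\bar q\,\frac{(\widehat p-\alpha)_+}{1-\alpha}.$$

*Proof.* For large $d$ we have $\tau\le\alpha/2$ and $1\le s\le d-1$. The query and the $d-1$ retained records are exchangeable. Given $s$, the query's distance exceeds $q$ with probability at most $s/d$, ties included. Moreover,

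$$\mathbb Es/d\le\alpha-\mathbb E\Delta+1/d,\qquad\mathbb E\Delta=\tau\{1+\log(\alpha/(2\tau))\}=\tau\{\tfrac14\log d+O(1)\}.$$

This proves the coverage claim. The deleted record and the query have the same law, and each is independent of $q$. This proves the risk claim.

Let $\Gamma(j)=\Pr(s\le j)=\Pr(\Delta\ge\alpha-j/d)$, and let $j(t)$ count the block distances above $t$. If the deleted distance is at most $t$, then $q>t$ exactly when $s\le j(t)$. Otherwise $q>t$ exactly when $s\le j(t)-1$. By (2),

$$\widehat D=2\int_0^\infty\kappa(j(t))\,dt,\qquad\kappa(j)=\frac{d-j}d\,\Gamma(j)-\frac{1-\alpha}\alpha\,\frac jd\,\Gamma(j-1).$$

*Upper bound.* We have $\kappa(j)=0$ for $j<\alpha d/2$. For the other $j$, the bound $\Pr(\Delta\ge x)\le\tau/x$ for $x>0$ gives $(\alpha d-j)\Gamma(j)\le\tau d\le2\tau j/\alpha$. The law of $\Delta$ has one atom, of mass $2\tau/\alpha$, and otherwise a density at most $1/\tau$. Hence $\Pr(s=j)\le2\tau/\alpha+1/(\tau d)\le3\tau/\alpha$. Therefore

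$$\alpha d\,\kappa(j)=(\alpha d-j)\Gamma(j)+(1-\alpha)j\Pr(s=j)\le\eta j.$$

Since $\int_0^\infty j(t)\,dt=\sum_ir_i$ and $2r_i/\alpha\le\sigma_i$, we obtain $\widehat D\le\eta\bar\sigma$.

*Lower bounds.* Scores are nonnegative, so $\widehat D\ge-\bar\sigma$. Monotonicity of $\Gamma$ gives

$$\kappa(j)\ge\Gamma(j-1)\Big(1-\frac j{\alpha d}\Big),\qquad\bar q\ge\int_0^\infty\Gamma(j(t)-1)\,dt.$$

As $j(t)\le d\widehat p$, it follows that $\widehat D\ge-(2/\alpha)(\widehat p-\alpha)_+\bar q$. This is the last claim. □

### C.3 Proof of Theorem 3

Take $C_2=60C_1/(1-\alpha)$. The definition of $k$ gives $\beta_0\asymp\tau(\log d)^{-3/2}$ and $k\sim\frac14\log_2d$. For large $d$, Lemmas 3 and 4 apply, and

$$k\ge\tfrac14\log d,\qquad\beta_0\le\eta\le\gamma/3,\qquad\epsilon<1,\qquad\frac{d^{-1/2}}{1-\alpha}\le\gamma/3.\tag{10}$$

In particular $\beta_0\gamma\sqrt{dk}\ge C_2/10$. Lemma 3 then yields

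$$(1-\beta)(p-\alpha)_+\le(1-\alpha)\beta\gamma/6.\tag{11}$$

Throughout, $A$, $A'$, the third block and the query are independent, and $\mathbb EA=\mathbb EA'=\beta$.

**The charges are feasible.** In Step 3, Lemma 4 gives $\widehat D_-\le\omega\bar q$. In Step 4 the mean correction is $K\bar\sigma$, so any charge in $[0,4\bar\sigma]$ is allowed. From $2r_j/\alpha\le\sigma_j$, Lemma 4 and $\beta_0^2\le\epsilon$,

$$(2K-1)\bar\sigma\le\widehat W\le2K\bar\sigma,\qquad-\epsilon\bar\sigma\le\widehat C\le2\epsilon\bar\sigma.$$

The charge in Step 4 thus lies in $[0,4\bar\sigma]$. All corrections and charges are integrable, so the risk is finite.

**Validity.** We have $\mathbb E(\widehat p-\alpha)_+\le(p-\alpha)_++d^{-1/2}$. Count every use of Step 4 as a miss. By Lemma 4,

$$\Pr(Y\notin I)\le\epsilon+(1-\beta)p+\beta\Big\{\alpha-\gamma+(1-\beta)\frac{(p-\alpha)_++d^{-1/2}}{1-\alpha}\Big\}.$$

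Consequently,

$$\Pr(Y\notin I)-\alpha\le-\beta\gamma+\epsilon+\frac{2(1-\beta)(p-\alpha)_+}{1-\alpha}+\frac{\beta d^{-1/2}}{1-\alpha}.$$

Each of the last three terms is at most $\beta\gamma/3$, by (4), (10) and (11).

**The exact risk.** Write $D=\mathbb E\widehat D$ and $D_\pm=\mathbb E\widehat D_\pm$. Step 3 contributes to $R_m(a)-R_0(a)$ the amount

$$(1-\epsilon)\beta\{D+(1-\beta)D_-\}=(1-\epsilon)\{\beta(1-\beta)D_++\beta^2D\}.$$

In Step 4 the widening costs $\mathbb E\widehat W$, which cancels the corresponding term of the charge. That step contributes

$$\lambda_mR_0(a)-(1-\epsilon)\{\beta_0(1-\beta)D_++\beta_0^2D\}.$$

Adding the two gives

$$R_m(a)=(1+\lambda_m)R_0(a)+(1-\epsilon)\big\{(\beta-\beta_0)(1-\beta)D_++(\beta^2-\beta_0^2)D\big\}.\tag{12}$$

If $p=\alpha$, then $\beta=\beta_0$. This proves (i).

**Propriety.** The term containing $D_+$ in (12) is nonnegative. Put $w=(1-\epsilon)(\beta^2-\beta_0^2)\in[0,1]$. By Lemma 4, $R_0(a)+D$ is the risk of an interval that is conditionally independent of $Y$ given $X$, so it is at least $R_\star$. Hence

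$$R_m(a)\ge\lambda_mR_0(a)+(1-w)R_0(a)+w\{R_0(a)+D\}\ge\lambda_mR_0(a)+R_\star.$$

This proves (ii).

**The limit.** With $x(t)=\Pr(r>t)$, identity (2) gives

$$D=2\int_0^\infty H_d(x(t))\{1-x(t)/\alpha\}\,dt,\qquad H_d(x)=\Pr\{\mathrm{Bin}(d-1,x)\ge s\}.$$

Since $s/d\to\alpha$ in probability, $H_d(x)\to\mathbf 1\{x>\alpha\}$ for $x\ne\alpha$. At $x=\alpha$ the integrand is zero. Since $s\ge\alpha d/2$, Markov's inequality gives $H_d(x)\le2x/\alpha$, and $x(t)$ is integrable. Dominated convergence and the monotonicity of $x(t)$ yield

$$D\to D_\infty=-2\int_0^\infty\{x(t)/\alpha-1\}_+\,dt=\min_{q\ge0}R_0([L-q,U+q])-R_0(a).$$

The same argument applied to (6) shows that nonnegative conformal calibration has limiting risk $R_0(a)+D_\infty$.

In (12), the quantities $\lambda_m$, $\epsilon$, $\beta_0$ and $D_+\le\eta R_0(a)$ all tend to zero. If $p\le\alpha$, then $D_\infty=0$. If $p>\alpha$, then $\beta\to1$ by (11). In both cases $R_m(a)\to R_0(a)+D_\infty$, which proves (iii). □
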